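# Exact Breakdown Points of Convolutional Rank Regression over Decentralized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized convolutional rank regression (DeCRR) compares two residuals only when they are stored at the same node. This paper determines how that restriction changes the number of outliers the estimator can resist. For sparse linear models with Gaussian covariates, we find the exact breakdown point $\eta_n$ under adversarial corruption of responses, for every node size $n\ge2$. It does not depend on the kernel, the bandwidth or the noise. It increases strictly from $0.1195$ at $n=2$ to the pooled value $0.1650$, with a gap asymptotic to $0.159/n$. When whole nodes are corrupted the order is reversed: for every $n\ge 2$, DeCRR resists strictly more corrupted nodes than the pooled estimator.

## 1 Introduction

Data held by separate institutions are hard to audit, so regression methods for such data should resist gross errors in the responses. Rank regression is a common choice. Wang et al. (2020) developed it in high dimensions, and Zhou et al. (2024) smoothed its loss to obtain convolutional rank regression (CRR). Cai et al. (2025) extended the theory to random designs and inference.

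The CRR loss involves all pairs of observations and therefore does not split across machines, as Zhang et al. (2026) emphasize. Li et al. (2026) proposed DeCRR, which keeps the pairs within each node and minimizes their total loss by consensus ADMM. They motivate it by outliers and treat pooled CRR as an upper benchmark. These analyses concern random errors, possibly heavy-tailed. They do not say how many responses may be replaced arbitrarily, or whether discarding the cross-node pairs changes that number.

For least absolute deviations (LAD), breakdown under corrupted responses is well understood (He et al., 1990; Ellis and Morgenthaler, 1992). Dwork et al. (2007) found the sharp threshold $0.239$ for Gaussian designs, and Karmalkar and Price (2019) extended it to sparse regression. Their principle, that the corrupted terms must carry less than half of the absolute mass in every direction, is the starting point here. For a rank loss, however, one outlier enters many terms, and the adversary must decide how to distribute outliers over nodes. I know of no earlier exact threshold in this setting for rank regression, pooled or decentralized.

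This paper solves that allocation problem and shows that its value is the breakdown point of penalized DeCRR. Neither the pooled nor the decentralized estimator dominates. Pooling is strictly more resistant to scattered outliers, and decentralization is strictly more resistant to corrupted nodes.

Section 2 describes the model and defines the thresholds. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Decentralized convolutional rank regression with outliers

### 2.1 Notation and definitions

The standard normal density and distribution function are $\varphi$ and $\Phi$. For independent standard normal $Z_1,Z_2$, put $g=E|Z_1-Z_2|=2/\sqrt\pi$. For a vector $w$, write $w_{ik}=w_i-w_k$.

There are $m\ge1$ nodes with $n\ge2$ observations each, and $N=mn$. The average of an array $a_{ik}$ over the $mn(n-1)$ ordered pairs of distinct observations at the same node is denoted by $\langle a_{ik}\rangle$.

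### 2.2 Convolutional rank regression

The uncorrupted data satisfy $y_i=x_i^\top\beta^*+\varepsilon_i$, where $\beta^*\in\mathbb R^p$ has at most $s$ nonzero entries, $s\geq1$. Let $V$ have the kernel density $K$, and let $l_h(u)=E|u-hV|$. The DeCRR estimator $\hat\beta$ is any minimizer of
$$F(\beta)=\big\langle l_h\big(y_{ik}-(x_i-x_k)^\top\beta\big)\big\rangle+\lambda\|\beta\|_1. \tag{1}$$
This is criterion (4) of Li et al. (2026), with $\lambda$ in place of their $m\lambda_N$. Pooled CRR averages over all pairs, which is the case $m=1$, $n=N$. We study the minimizer of (1), so the communication graph plays no role.

### 2.3 Corruption of distributed data

An adversary sees all the data and replaces at most $\eta N$ responses by arbitrary numbers. Let $\mathcal E(\eta)$ be the supremum of $\|\hat\beta-\beta^*\|_2$ over all such replacements and all minimizers.

Under *node corruption*, the adversary instead chooses at most $\eta m$ nodes and may replace every response stored there. In both models the covariates are intact and the nodes run the algorithm honestly.

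### 2.4 The thresholds

Let $Z_1,\dots,Z_n$ be independent standard normal variables. For $A\subseteq\{1,\dots,n\}$, define
$$d(A)=\frac1{n(n-1)}\sum_{i\ne k,\ i,k\in A}|Z_i-Z_k|,\qquad d=d(\{1,\dots,n\}).$$
Then $Ed=g$. The threshold for scattered outliers is
$$\eta_n=\min\big\{E(1-|A|/n):\ E\,d(A)\le g/2\big\}, \tag{2}$$
where $A$ ranges over random subsets that may depend on $Z$. In words, $\eta_n$ is the smallest fraction of observations whose removal halves the pairwise spread.

The threshold for node corruption is
$$\nu_n=P(d>t_n),\qquad\text{where } E[d\,1\{d>t_n\}]=g/2. \tag{3}$$

## 3 Theoretical properties

Limits are taken as $N\to\infty$. The quantities $m,n,p,s,h,\lambda,\eta$ may all vary with $N$.

**Assumption 1.** The $x_i$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[d_0^{-1},d_0]$.

**Assumption 2.** The errors are independent of each other and of the covariates. They are identically distributed within each node, with a law from a fixed finite family. For each such law, $\varepsilon_1-\varepsilon_2$ has a density bounded below by a positive constant on $[-\delta_1,\delta_1]$.

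**Assumption 3.** The kernel $K$ is a fixed symmetric density, positive near zero, with $k_1=E|V|<\infty$. The bandwidth is deterministic and lies in a fixed interval $[0,H]$.

**Assumption 4.** $\lambda\ge C_0\sqrt{\log(pN)/N}$ and $\lambda\sqrt s\to0$, where $C_0$ is a sufficiently large constant depending only on $d_0$.

Assumption 2 allows normal, $t(2)$ and Cauchy errors at different nodes. Assumption 3 includes unsmoothed rank regression. Assumption 4 allows $p\gg N$ and the pooled order of regularization.

**Theorem 1 (Exact breakdown point).** *Under Assumptions 1–4, fix $\delta>0$. The following statements hold with probability tending to one.*

*(a) If $\eta\le\eta_n-\delta$, then*
$$\mathcal E(\eta)\le C\Big\{\lambda\sqrt s+\eta\sqrt{\log(e/\eta)}\Big\},$$
*where $C$ depends only on $\delta$ and on the fixed objects in the assumptions.*

*(b) If $\eta\ge\eta_n+\delta$, then $\mathcal E(\eta)=\infty$.*

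The theorem covers a fixed number of large nodes, many nodes of size two, and everything between. Below the threshold, the error is the pooled rate plus a contamination term.

To describe $\eta_n$, put $q(c)=2\Phi(c)-1$ and
$$G(c)=\iint_{[-c,c]^2}|x-y|\varphi(x)\varphi(y)\,dx\,dy=g\,q(\sqrt2c)-4\varphi(c)q(c).$$
Let $c_*\approx1.3884$ solve $G(c_*)=g/2$, and write $q_*=q(c_*)$ and $\varphi_*=\varphi(c_*)$.

**Theorem 2 (Effect of node size).** *The sequence $\eta_n$ is strictly increasing, with*
$$\eta_2=1-\Phi\big(\sqrt{2\log2}\big)\approx0.1195,\qquad \eta_\infty:=\lim_n\eta_n=1-q_*\approx0.1650.$$
*Moreover, $\eta_n=\eta_\infty-\kappa/n+o(1/n)$, where*
$$\kappa=\frac{\varphi_*}{c_*q_*}\Big\{1+\frac{c_*^2q_*(1-q_*)}{q_*+2c_*\varphi_*}\Big\}\approx0.159.$$

Taking $m=1$ shows that pooled CRR breaks down at $\eta_\infty$. Splitting the data into nodes of any fixed size lowers the breakdown point, but never by more than $28\%$ of its value. All of these thresholds are below that of LAD.

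**Theorem 3 (Reversal under node corruption).** *Under Assumptions 1–4, fix $n\ge2$ and let $m\to\infty$.*

*(a) Under node corruption, Theorem 1 holds with $\nu_n$ in place of $\eta_n$. Here $\nu_2=2\eta_2\approx0.239$, and $\nu_n\to1/2$ as $n\to\infty$.*

*(b) There is a constant $\nu_n'<\min(\nu_n,0.342)$ such that, with probability tending to one, corrupting at most $\nu_n'm$ nodes makes the worst-case error of pooled CRR infinite.*

The cross-node pairs allow a corrupted node to spoil comparisons with all the honest data. DeCRR discards these pairs, which confines the damage.

The bound on the bandwidth in Assumption 3 matters. In their simulations, Li et al. (2026) take $h$ to be the average over nodes of $c_hn^{-1/5}\,\mathrm{IQR}(y_l)/1.349$, where $y_l$ holds the responses at node $l$.

**Proposition 1.** *Let $m$ and $c_h>0$ be fixed, and compute $h$ by this rule from the corrupted data. Under the remaining assumptions, with probability tending to one, corrupting $\lceil n/4\rceil+2$ responses at one node makes the worst-case error infinite.*

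With ten nodes, this is about $2.5\%$ of the data. Capping $h$ at a fixed constant restores the threshold $\eta_n$, because the boundedness and breakdown arguments for Theorem 1 hold simultaneously for all $h\le H$.

## 4 Conclusion

The resistance of DeCRR to corrupted responses is governed by the node size through (2) and (3). Relative to pooling, it loses $O(1/n)$ against scattered outliers and gains strictly against corrupted nodes. The constants rely on Gaussian covariates with a common covariance. Node-specific designs, and nodes that falsify their messages, are not covered.

## Appendix: Proofs

We repeatedly use the following standard fact. If the terms $a_{ik}$ have bounded second moments and each depends only on observations $i$ and $k$, then $\langle a_{ik}\rangle$ has variance $O(1/N)$. Indeed, it is an average of $m$ independent U-statistics with variance $O(1/n)$.

### A.1 Auxiliary lemmas

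For $\mu>0$, let $A_\mu$ minimize $d(A)+\mu(1-|A|/n)$, with ties broken uniformly at random. Let $\Lambda_n(\mu)$ be the expected minimum.

**Lemma 1.** *Almost surely, every minimizer is a nonempty block of consecutive order statistics, and the minimizer is unique unless it is a singleton. There is $\mu_n\ge g/2$ such that $A_{\mu_n}$ attains (2) with $Ed(A_{\mu_n})=g/2$. Every random subset $A$ satisfies*
$$E\,d(A)+\mu_nE(1-|A|/n)\ \ge\ g/2+\mu_n\eta_n. \tag{4}$$
*Also, $\eta_n=\max_{\mu>0}\{\Lambda_n(\mu)-g/2\}/\mu$, with the maximum attained at $\mu_n$.*

*Proof.* A singleton is better than the empty set. Suppose $A$ has extreme values $a<b$ and omits a sample point $x\in(a,b)$. The sum $u(y)$ of the distances from $y$ to the non-extreme points of $A$ is convex, so $u(x)\le\max\{u(a),u(b)\}$. If $u(x)\le u(b)$, replacing $b$ by $x$ strictly reduces $d(A)$. The other case is symmetric. Thus minimizers are blocks.

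For a fixed ordering of $Z$, distinct blocks give distinct affine functions of $Z$, unless both are singletons. This proves the uniqueness claim.

By this uniqueness and dominated convergence, $Ed(A_\mu)$ is continuous in $\mu$. Its limits at $0$ and $\infty$ are $0$ and $g$, so it equals $g/2$ at some $\mu_n$. Pointwise optimality gives (4) with $E(1-|A_{\mu_n}|/n)$ in place of $\eta_n$, and this identifies that expectation with the minimum in (2). Taking $A=\varnothing$ in (4) gives $\mu_n\ge g/2$. Finally, using $A_{\mu_n}$ as a competitor gives $\Lambda_n(\mu)\le g/2+\mu\eta_n$ for every $\mu$, with equality at $\mu_n$. ∎

Let $X$ be the design matrix, and let $W\sim N(0,I_N)$.

**Lemma 2.** *Let $\Psi:\mathbb R^N\to\mathbb R$ be $10/\sqrt N$-Lipschitz. With probability tending to one, uniformly in the choice of $\Psi$, all $v$ with $\|\Sigma^{1/2}v\|_2=1$ satisfy*
$$\Psi(Xv)\ge E\Psi(W)-\lambda\|v\|_1 .$$

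*Proof.* Write $Xv=Mu$, where $u=\Sigma^{1/2}v$ and $M$ has i.i.d. standard normal entries. We use an observation of Schechtman (2006). For unit vectors $u,u'$, the vectors $M(u+u')$ and $M(u-u')$ are independent. Given the first, $\Psi(Mu)$ and $\Psi(Mu')$ have the same law. Gaussian concentration therefore gives
$$\|\Psi(Mu)-\Psi(Mu')\|_{\psi_2}\le C\|u-u'\|_2/\sqrt N.$$

By Talagrand's comparison inequality (Vershynin, 2018, Theorems 8.5.5 and 8.6.1), a process with these increments oscillates on a set $U$ by at most $C\{w(U)+t\operatorname{diam}U\}/\sqrt N$, with probability at least $1-2e^{-t^2}$. Here $w(U)$ is the Gaussian width.

For $j\ge1$, let $U_j$ be the set of unit vectors $\Sigma^{1/2}v$ with $\|v\|_1\le2^jd_0^{-1/2}$. Its width is at most $2^j\sqrt{2\log(2p)}$. Take $t=2^j\sqrt{\log(pN)}$, apply Gaussian concentration at one point of $U_j$, and sum the failure probabilities over $j$. Since always $\|v\|_1\ge d_0^{-1/2}$, the deviation is at most $C\sqrt{d_0\log(pN)/N}\,\|v\|_1\le\lambda\|v\|_1$. ∎

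Put $D(w)=\langle|w_{ik}|\rangle$ and $D_A(w)=\langle|w_{ik}|1\{i,k\in A\}\rangle$. Let $v_0$ be the first coordinate vector divided by $\Sigma_{11}^{1/2}$. Then $z=Xv_0$ is standard normal.

**Lemma 3.** *Suppose that $e\in\mathbb R^N$ is supported on a set the adversary may corrupt, and that*
$$\gamma(e):=\lim_{t\downarrow0}\{D(e)-D(e-tz)\}/t>\lambda\|v_0\|_1.$$
*Then the worst-case error is infinite. The same holds for pooled CRR, with $D$ averaged over all pairs.*

*Proof.* Fix $t>0$ with $D(e-tz)+\lambda t\|v_0\|_1<D(e)$. Replace $y$ by $y+Be$, and let $B\to\infty$ with the sample fixed. Since $0\le l_h(u)-|u|\le Hk_1$, the objective is $BD(e)+O(1)$ uniformly on bounded sets. At $\beta^*+Btv_0$ it is at most $B\{D(e-tz)+\lambda t\|v_0\|_1\}+O(1)$. Hence the minimizers leave every bounded set. ∎

### A.2 Proof of Theorem 1

**Part (a).** Define
$$\Delta(w)=\max_{|A|\ge(1-\eta)N}\{D(w)-D_A(w)\}.$$
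This bounds the weight of the pairs that contain a corrupted response. Fix $r>0$, let $\|\Sigma^{1/2}v\|_2=1$, and put $w=Xv$. The function $l_h$ is 1-Lipschitz and satisfies $|u|\le l_h(u)\le|u|+Hk_1$. Hence
$$l_h(u-a)-l_h(u)\ge|a|-2\min\{|a|,\,|u|+Hk_1\}.$$

Consequently, for every corruption, the change in the loss from $\beta^*$ to $\beta^*+rv$, divided by $r$, is at least each of
$$\Psi_1(w)=D(w)-2\Delta(w)-2\big\langle\min\{|w_{ik}|,(|\varepsilon_{ik}|+Hk_1)/r\}\big\rangle,$$
$$\Psi_2(w)=r^{-1}\big\langle l_h(\varepsilon_{ik}-rw_{ik})-l_h(\varepsilon_{ik})\big\rangle-2\Delta(w).$$

A pair average of 1-Lipschitz functions of $w_{ik}$ is $2/\sqrt N$-Lipschitz in $w$. So Lemma 2 applies to $\Psi_1$ and $\Psi_2$, conditionally on the errors. The change in the penalty, divided by $r$, is at least $\lambda\|v\|_1-2\lambda\sqrt{d_0s}$. Thus, with probability tending to one, for all such $v$ and all corruptions,
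$$\{F(\beta^*+rv)-F(\beta^*)\}/r\ \ge\ E_W\Psi_j(W)-2\lambda\sqrt{d_0s},\qquad j=1,2. \tag{5}$$
When the right side is positive, convexity gives $\|\Sigma^{1/2}(\hat\beta-\beta^*)\|_2<r$.

*Boundedness.* Apply (4) at each node to the set that attains $\Delta(W)$, and average over nodes. This gives
$$E\{D(W)-2\Delta(W)\}\ge2\mu_n(\eta_n-\eta)\ge g\delta.$$
The last average in $\Psi_1$, integrated over $W$, is a pair average of bounded functions of the errors. Its mean tends to zero as $r\to\infty$. For a large fixed $r$, therefore, $E_W\Psi_1(W)\ge g\delta/2$ with probability tending to one. By (5), the error is bounded by a constant. This argument does not involve the value of $h\le H$.

*Rate.* Let $\bar W_i$ be the mean of $|W_k|$ over the other observations at the node of $i$. Then
$$\Delta(W)\le\max_{|T|\le\eta N}\frac2N\sum_{i\in T}(|W_i|+\bar W_i).$$
The variables $a_i=|W_i|+\bar W_i$ are uniformly sub-Gaussian. Using $a_i\le t+(a_i-t)_+$ with $t=C\sqrt{\log(e/\eta)}$ gives $E\Delta(W)\le C\eta\sqrt{\log(e/\eta)}$.

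The first term of $E_W\Psi_2(W)$ is $\langle b(\varepsilon_{ik})\rangle$, where
$$b(u)=E\,b_0(u-hV),\qquad b_0(u)=\{E|u-\sqrt2rZ_1|-|u|\}/r.$$
We have $0\le b_0\le g$, and $b_0$ is bounded below by a positive constant on $[-r,r]$. For $r\le\delta_1/2$, Assumptions 2 and 3 give $Eb(\varepsilon_{12})\ge cr$.

Take $r=C_1\{\lambda\sqrt s+\eta\sqrt{\log(e/\eta)}\}$ with $C_1$ large, and suppose $r\le\delta_1/2$. Since $r\sqrt N\to\infty$, we have $\langle b(\varepsilon_{ik})\rangle\ge cr/2$ with probability tending to one. The right side of (5) is then positive for $j=2$. If instead $r>\delta_1/2$, the claim follows from boundedness after enlarging $C$.

**Part (b).** At each node choose an interval, and let $A$ collect the observations whose $z_i$ lies in it. Let $e_i$ be $z_i$ minus its projection onto that interval. Then $e$ vanishes on $A$. For each within-node pair not contained in $A$, the difference $e_{ik}$ is almost surely nonzero and has the sign of $z_{ik}$. Hence
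$$\gamma(e)=D(z)-2D_A(z). \tag{6}$$
This remains true if, at some nodes, $A$ is empty and $e_i=z_i$.

By passing to subsequences, we may assume that $n$ is constant or that $n\to\infty$.

If $n$ is constant, proceed independently at each node. With probability $\delta/2$ take $A$ empty, and otherwise take the block $A_{\mu_n}$ computed from $z$. By the law of large numbers, the corrupted fraction converges to a number at most $\eta_n+\delta/2$, and (6) converges to $g\delta/2$.

If $n\to\infty$, Theorem 2 gives $\eta\ge\eta_\infty+\delta/2$ eventually. Its proof below does not use Theorem 1. Choose $c<c_*$ with $1-q(c)<\eta_\infty+\delta/2$, and use $[-c,c]$ at every node. The corrupted fraction converges to $1-q(c)$, and (6) converges to $g-2G(c)>0$.

Since $\lambda\to0$, Lemma 3 applies in both cases. ∎

### A.3 Proof of Theorem 2

**The case $n=2$.** The optimal rule removes one observation when $|Z_1-Z_2|>\sqrt2\,t$. The remaining expected spread is $g(1-e^{-t^2/2})$, so $t=\sqrt{2\log2}$. The removed fraction is $1-\Phi(t)$.

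**Strict monotonicity.** Let $A^*$ be the optimal set for $n+1$ observations. Its restriction to $\{1,\dots,n\}$ is a random subset for the problem of size $n$. By exchangeability, it has expected spread $g/2$ and expected removed fraction $\eta_{n+1}$. Thus $\eta_n\le\eta_{n+1}$.

Suppose equality holds. By (4), the restriction is almost surely a minimizer for size $n$. By Lemma 1, the indicator $I=1\{1,2\in A^*\}$ is then almost surely a function of $Z_1,\dots,Z_n$. By symmetry it does not depend on any $Z_k$ with $k\ge3$. So it is a function of $(Z_1,Z_2)$.

Now $A^*$ minimizes $\sum_{i<k,\ i,k\in A}|Z_i-Z_k|-t|A|$, with $t=n\mu_{n+1}/2$. Let $t/2<|Z_1-Z_2|<t$.

- If the other points are far from these two and from each other, then $A^*=\{1,2\}$ and $I=1$.
- If the other points are all very close to $Z_2$, then $I=0$. Indeed, $\{2,3\}$ is better than $\{1,2\}$, and any larger set containing $1$ and $2$ is improved by dropping $1$.

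Both events have positive conditional probability, which is a contradiction.

**The population problem.** Lemma 1 and the bound $\Lambda_n\le g$ give $g/2\le\mu_n\le g/(2\eta_2)$. All estimates below are uniform for $\mu$ in a compact subset of $(0,\infty)$.

Let $P$ be the standard normal law. For an interval $\theta=[a,b]$, put
$$U_\theta(x)=\int_\theta|x-y|\,dP(y),\qquad M(\theta)=\int_\theta U_\theta\,dP+\mu\{1-P(\theta)\}.$$
Slide $\theta$ to the right while keeping its mass fixed. Per unit of mass moved, $M$ changes at the rate
$$2\{U_\theta(b)-U_\theta(a)\}=2P(\theta)\{a+b-2E(Z_1\mid Z_1\in\theta)\}.$$
This has the sign of $a+b$, so centered intervals are uniquely best. Along centered intervals, $dG/dq=2cq(c)$ increases from $0$ to $\infty$. Therefore $M$ has the unique minimizer $\theta_0=[-c,c]$, where $2cq(c)=\mu$. Call the minimum $\Lambda_\infty(\mu)$.

It follows that $\{\Lambda_\infty(\mu)-g/2\}/\mu$ has maximum $1-q_*$, attained only at $\mu_*=2c_*q_*$.

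**The empirical problem.** From now on, write $q=q(c)$ and $\varphi=\varphi(c)$. Let $P_n$ be the empirical law of $Z$, and let $Q=P_n-P$. Define
$$M_n(\theta)=\frac n{n-1}\iint_{\theta^2}|x-y|\,dP_n\,dP_n+\mu\{1-P_n(\theta)\}.$$
Then $EM_n(\theta)=M(\theta)$ exactly. By Lemma 1,
$$\Lambda_n(\mu)-\Lambda_\infty(\mu)=E\min_\theta\{M_n(\theta)-M_n(\theta_0)\}. \tag{7}$$

Set $a_n=n^{-1/2+1/50}$ and $\omega(\rho)=n^{1/50}(\sqrt{\rho/n}+1/n)$. Apply Bernstein's inequality on a quantile grid of mesh $1/n$. With probability $1-O(n^{-10})$, we have $\max_i|Z_i|\le\log n$ and $|Q(J)|\le\omega(P(J))$ for every interval $J$. Work on this event.

Integration by parts bounds $|\int_Jf\,dQ|$ by the supremum of $|f|$ plus its variation on $J$, times $\sup_{J'\subseteq J}|Q(J')|$. In particular, $M_n-M=O(a_n\log n)$ on intervals within $[-\log n,\log n]$. So a minimizing interval converges to $\theta_0$.

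For $\theta$ near $\theta_0$, put
$$\rho=|a+c|+|b-c|,\quad \alpha=\Phi(b)-\Phi(c),\quad \alpha'=\Phi(-c)-\Phi(a),\quad \chi=1_\theta-1_{\theta_0}.$$
We expand $M_n(\theta)-M_n(\theta_0)$ in powers of $Q$.

*Order zero.* Since $2U_{\theta_0}(\pm c)=\mu$ and $U_{\theta_0}'(\pm c)=\pm q$, this term is
$$\int\chi(2U_{\theta_0}-\mu)\,dP+\iint\chi(x)\chi(y)|x-y|\,dP\,dP=\frac q\varphi(\alpha^2+\alpha'^2)+4c\alpha\alpha'+O(\rho^3).$$

*Order one.* This term is
$$\int\chi(2U_\theta-\mu)\,dQ+2\int_{\theta_0}(U_\theta-U_{\theta_0})\,dQ.$$
On the support of $\chi$, the first integrand has size and variation $O(\rho)$, so the first integral is $O(\rho\,\omega(\rho))$. On $\theta_0$, the function $U_\theta-U_{\theta_0}$ equals $\alpha(c-x)+\alpha'(c+x)$ plus a remainder of size and variation $O(\rho^2)$.

*Order two.* This term is $\int\chi(x)f(x)\,dQ(x)$, where $f(x)=\int(1_\theta+1_{\theta_0})(y)|x-y|\,dQ(y)$. Near $\pm c$, both $f$ and its Lipschitz constant are $O(a_n)$. So the term is $O(a_n\omega(\rho))$.

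The factor $n/(n-1)$ contributes a further $O((\rho+a_n)/n)$. Writing $\xi_\pm=\int_{\theta_0}(c\mp x)\,dQ$, we obtain
$$M_n(\theta)-M_n(\theta_0)=\frac q\varphi(\alpha^2+\alpha'^2)+4c\alpha\alpha'+2\alpha\xi_++2\alpha'\xi_-+O\{\rho^3+(\rho+a_n)\omega(\rho)\}.$$

The quadratic form is positive definite because $q>2c\varphi$. Also $\xi_\pm=O(a_n)$. Hence the minimizer has $\rho=O(a_n)$, and in that range the remainder is $O(n^{-6/5})$. Minimizing separately over $\alpha+\alpha'$ and $\alpha-\alpha'$ gives the value
$$-\frac{2c^2Q(\theta_0)^2}{q/\varphi+2c}-\frac{2\big(\int_{\theta_0}x\,dQ\big)^2}{q/\varphi-2c}+O(n^{-6/5}).$$

The minimum in (7) is bounded in absolute value by $d+\mu$, so the exceptional event is negligible by Cauchy–Schwarz. We have $EQ(\theta_0)^2=q(1-q)/n$ and $E(\int_{\theta_0}x\,dQ)^2=(q-2c\varphi)/n$. Therefore
$$\Lambda_n(\mu)=\Lambda_\infty(\mu)-\frac{2\varphi}n\Big\{1+\frac{c^2q(1-q)}{q+2c\varphi}\Big\}+O(n^{-6/5}).$$

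By the maximum formula in Lemma 1, $\mu_n\to\mu_*$ and $\eta_n\to1-q_*$. Evaluating that formula at $\mu_n$ gives the upper bound in the claimed expansion. Evaluating it at $\mu_*$ gives the lower bound. ∎

### A.4 Proof of Theorem 3

**Part (a).** Restrict $A$ to be either empty or the whole node. The pointwise minimizer of $d(A)+t_n1\{A=\varnothing\}$ discards the node exactly when $d>t_n$. Hence (4) holds for such sets with $(t_n,\nu_n)$ in place of $(\mu_n,\eta_n)$, and again $t_n\ge g/2$.

The proof of Theorem 1(a) now applies, with $\Delta$ maximized over unions of nodes. For the converse, corrupt the nodes with $d>t_n$, and each other node independently with probability $\delta/2$. Then use (6) and Lemma 3. The value of $\nu_2$ follows as in A.3.

Next,
$$g(1/2-\nu_n)=\operatorname{Cov}(d,1\{d>t_n\}).$$
This is positive and at most $\{\operatorname{Var}(d)\,\nu_n(1-\nu_n)\}^{1/2}$. Rearranging gives
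$$\tfrac12\Big(1-\sqrt{1-g^2/Ed^2}\Big)\le\nu_n<\tfrac12 .$$
The normal identity $E|Z_1-Z_2||Z_1-Z_3|=\frac13+\frac{2\sqrt3}\pi$ gives
$$Ed^2=\frac{4+4(n-2)\big(\frac13+\frac{2\sqrt3}{\pi}\big)+(n-2)(n-3)g^2}{n(n-1)}.$$
As the second moment of a U-statistic, this decreases to $g^2$. Thus $\nu_n\to1/2$. It also gives $\nu_3>0.267$, $\nu_n>0.304$ for $n\ge4$, and $\nu_n>0.345$ for $n\ge6$.

**Part (b).** We select nodes independently by a rule that is symmetric in the observations and invariant under $z\mapsto-z$. Let $\nu$ be the selection probability. Put $e_i=z_i$ at the selected nodes, and $e_i=0$ elsewhere.

Let $P_1$ and $P_0$ be the sub-probability laws of $z_i$ on selected and unselected nodes. Both are symmetric, and their masses are $\nu$ and $1-\nu$. A pair with $i$ corrupted and $k$ intact contributes $\operatorname{sign}(z_i)(z_i-z_k)$ to $\gamma(e)$. By the law of large numbers for U-statistics, the pooled $\gamma(e)$ converges to
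$$\iint|x-y|\,dP_1dP_1+2(1-\nu)\int|x|\,dP_1-\iint|x-y|\,dP_0dP_0. \tag{8}$$
By Lemma 3, it suffices to make (8) positive for some $\nu<\min(\nu_n,0.342)$. Any slightly larger number then serves as $\nu_n'$.

For $n\ge6$, select nodes independently of the data. Then (8) equals $g\{2\nu-1+\sqrt2\,\nu(1-\nu)\}$. This is positive when $(1+\sqrt2-\sqrt3)/2\approx0.3411<\nu\le 1$. Take $\nu=0.3415$.

For $n\le5$, fix $k\ge n$ and pad each node's vector $z$ with independent standard normals to length $k$. Select the node if the squared norm of this vector exceeds $x$. Then
$$\nu=P(\chi^2_k>x),\qquad\int|u|\,dP_1=\sqrt{2/\pi}\,P(\chi^2_{k+1}>x),\qquad\int u^2\,dP_0=P(\chi^2_{k+2}\le x).$$
By Jensen's inequality, the first term of (8) is at least $\nu\int|u|\,dP_1$.

For i.i.d. $Y,Y'$ with continuous distribution function $F_Y$, we have $E|Y-Y'|=4\operatorname{Cov}(Y,F_Y(Y))\le2\operatorname{sd}(Y)/\sqrt3$. Hence (8) is at least $L-R$, where
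$$L=(2-\nu)\sqrt{2/\pi}\,P(\chi^2_{k+1}>x),\qquad R=\tfrac2{\sqrt3}(1-\nu)^{3/2}P(\chi^2_{k+2}\le x)^{1/2}.$$
The following chi-square values complete the proof.

| $n$ | lower bound on $\nu_n$ | $k$ | $x$ | $\nu$ | $L$ | $R$ |
|---|---|---|---|---|---|---|
| 2 | 0.239 | 2 | 2.9 | 0.2346 | 0.574 | 0.504 |
| 3 | 0.267 | 3 | 4 | 0.2615 | 0.563 | 0.492 |
| 4, 5 | 0.304 | 5 | 6.25 | 0.2826 | 0.542 | 0.491 |

∎

### A.5 Proof of Proposition 1

At node 1, let $T$ hold the $\lceil n/4\rceil+2$ observations with the largest $z_i$. Add $B$ to their responses. As $B\to\infty$, the interquartile range at that node is $B+O(1)$, so $h/B\to a:=c_hn^{-1/5}/(1.349m)$.

We have $l_h'(u)=2\int_0^{u/h}K$. Uniformly for $\beta$ in bounded sets, the derivative of the loss along $v_0$ therefore tends to
$$-\Big(2\int_0^{1/a}K\Big)\frac2{mn(n-1)}\sum_{i\in T,\ k\notin T}(z_i-z_k),$$
where the sum is over node 1. As $n\to\infty$, this converges in probability to $-2\varphi(\Phi^{-1}(3/4))/m$.

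Its magnitude thus exceeds $\lambda\|v_0\|_1$ with probability tending to one. On that event, for large $B$, no point of a given bounded set satisfies the optimality condition. ∎
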